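# Disjoint Coverings and Balanced Layerings in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lower bound of Eisenbrand, Hähnle and Rothvoß for abstract polyhedra is built from disjoint covering designs. We ask how evenly the $d$-subsets of an $n$-set can be spread over $q$ layers, as seen from all smaller sets at once. For fixed $d$, $q=O(n)$ and large $n$, we show that prescribed lower and upper bounds on the degrees, one pair for each size of set, can be met if and only if they pass a classical counting test. The proof uses a decomposition theorem of Keevash. It follows that, for fixed $r$ and large $n$, the maximum number of disjoint $(n,r+1,r)$-coverings is $n-r$ if $n-r$ is coprime to $(r+1)!$, and $n-r-1$ otherwise.

**Keywords:** disjoint coverings, connected layer families, large sets of designs, Johnson graph

## 1. INTRODUCTION

An $(n,r+1,r)$-*covering* is a family of $(r+1)$-subsets of $[n]=\{1,\dots,n\}$ such that every $r$-subset lies in one of its members. Let $DC(n,r+1,r)$ be the largest number of pairwise disjoint coverings. Eisenbrand, Hähnle and Rothvoß [2] met this number in their study of the diameter of polyhedra, where disjoint coverings form the layers of a *bridge*. They proved
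$$n-r(r+2)\le DC(n,r+1,r)\le n-r$$
and left the gap as an open problem.

A bridge imposes one lower bound, on sets of one size. We ask what happens when sets of all sizes are constrained from both sides. A *layering* is a partition of the $d$-subsets of $[n]$ into $q$ layers. The *degree* of a set $I$ in a layer is the number of members of that layer which contain $I$.

> For which integers $\ell_i,u_i$ is there a layering in which every $i$-set has degree between $\ell_i$ and $u_i$ in every layer, for all $i$ simultaneously?

Double counting gives necessary conditions, the same ones that underlie Schönheim's bound for coverings [14] and Johnson's bound for packings [10]. Our main result is that they are sufficient when $d$ and $K$ are fixed, $2\le q\le Kn$, and $n$ is large. Moreover, every degree can be kept within 2 of its average.

The conditions involve a rounding step for each size, so one might expect $n-r-DC(n,r+1,r)$ to grow with $r$. In fact, for each $r\ge1$ and all $n\ge n_0(r)$,
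$$DC(n,r+1,r)=\begin{cases}n-r&\text{if }\gcd(n-r,(r+1)!)=1,\\ n-r-1&\text{otherwise.}\end{cases}$$
Applied to upper bounds, the same theorem determines the chromatic number of the Johnson graph $J(n,d)$ for fixed $d$ and large $n$. Since the dimension is fixed, we obtain no new superlinear diameter bound.

### Related work

The journal version [3] of [2] proves $DC(n,r+1,r)\ge\lfloor (n-r)/(3\ln n)\rfloor$, which is the better bound when $r$ is large. Etzion [4] studied disjoint coverings of minimum size. Baranyai's theorem [1] balances the degrees of sets of size 0 and 1 for all $n$ and $q$. The bound $\chi(J(n,d))\le n$ is due to Graham and Sloane [7]; see [5] for improvements in special cases.

A family of $n-r$ disjoint coverings is a *large set* of Steiner systems. The existence of large sets was settled by Lu and Teirlinck for $r=2$, see [15], and by Keevash [12] for every $r$ and large $n$. The first line of the formula above is therefore Keevash's, and [12] is the closest earlier work.

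Keevash's theorem needs the degrees of all $(d-1)$-sets in all layers as its input, and these must satisfy congruences. For a large set the degrees are constant. Otherwise, finding them is a design problem in its own right. For example, if $q=n-d$ is odd, the $(d-1)$-sets covered twice by the various layers must again form $q$ disjoint coverings. We therefore construct the degrees one size at a time, keeping them random enough for the next step. The auxiliary techniques come from design theory. Octahedral relations go back to [8], our use of local solutions and random greedy choices follows [11], and shifting edges to achieve divisibility is an idea used in [6].

## 2. LAYERINGS AND ADMISSIBLE BOUNDS

Let $\mathcal L_1,\dots,\mathcal L_q$ be a layering with $q\ge2$; empty layers are allowed. Write $\deg_c(I)$ for the degree of $I$ in $\mathcal L_c$. The elements of $[n]$ are called *symbols*, and $I+y$ stands for $I\cup\{y\}$ with $y\notin I$. The average degree of an $i$-set over the layers is
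$$\mu_i=\frac1q\binom{n-i}{d-i}.$$
For $|I|=i<d$, double counting gives
$$\sum_{y\notin I}\deg_c(I+y)=(d-i)\deg_c(I),\qquad (n-i)\mu_{i+1}=(d-i)\mu_i.\tag{1}$$

We call integers $\ell_0,\dots,\ell_d,u_0,\dots,u_d$ *admissible bounds* if $\ell_d=0$, $u_d=1$ and the following hold.

a) *Averaging:* $\ell_i\le\mu_i\le u_i$ for $0\le i\le d$.

b) *Counting:* $(n-i)\ell_{i+1}\le(d-i)\ell_i$ and $(d-i)u_i\le(n-i)u_{i+1}$ for $0\le i<d$.

Applying (1) to a set and a layer of extreme degree gives the next lemma.

**LEMMA 1.** *The minimum and maximum degrees of the $i$-sets in a layering, for $i=0,\dots,d$, form admissible bounds.*

Here is an example with $n=5$, $d=2$ and $q=3$:
$$\mathcal L_1=\{12,13,45\},\qquad \mathcal L_2=\{14,23,25\},\qquad \mathcal L_3=\{15,24,34,35\}.$$
The pairs $(\ell_i,u_i)$ are $(3,4)$, $(1,2)$ and $(0,1)$. Since $\ell_1=1$, the layers are disjoint coverings. Four coverings are impossible, because b) forces $\ell_0\ge3$ while $\mu_0$ would be $5/2$.

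## 3. BOUNDS OBTAINED BY COUNTING

In this section $d\ge2$, $n\ge5d^2$ and $m=n-d+1$. The conditions on the $\ell_i$ and those on the $u_i$ do not interact. Either half can be satisfied trivially, by $\ell_i=0$ or by $u_i=\binom{n-i}{d-i}$.

**LEMMA 2.** *Suppose that $\ell_i,\dots,\ell_d$ satisfy the conditions which involve only them.*

1. *If $\ell_i=\mu_i$, they extend to admissible bounds if and only if $\mu_0,\dots,\mu_i$ are integers.*
2. *If $|\mu_i-\ell_i|\ge1/(2d)$, they extend to admissible bounds.*

*The same holds for $u_i,\dots,u_d$.*

PROOF. In the first case, a), b) and (1) force $\ell_k=\mu_k$ for all $k\le i$, and this choice satisfies b). In the second case, put $\ell_{i-1}=\lceil (n-i+1)\ell_i/(d-i+1)\rceil$. Then $\mu_{i-1}-\ell_{i-1}\ge (n-d)/(2d^2)-1\ge1$, and we can repeat. For upper bounds, round down instead. $\square$

**LEMMA 3.** *The largest $q$ for which there are admissible bounds with $\ell_{d-1}\ge1$ is $m$ if $\gcd(m,d!)=1$, and $m-1$ otherwise.*

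PROOF. Since $\mu_{d-1}=m/q$, we need $q\le m$. For $q=m$ we have $\ell_{d-1}=\mu_{d-1}=1$, and
$$\mu_{d-t}=\frac1q\binom{q+t-1}{t}=\frac{(q+1)\cdots(q+t-1)}{t!}\qquad(1\le t\le d).$$
If $\gcd(q,d!)=1$, these numbers are integers, since their denominators divide both $q$ and $t!$. If a prime $p\le d$ divides $q$, the last numerator is prime to $p$ for $t=p$, so $\mu_{d-p}$ is not an integer. Lemma 2 thus settles the case $q=m$.

Now let $q=m-1$, so that $\mu_{d-t}=\binom{q+t}{t}/q$. Let $p$ be the smallest prime factor of $q$. For $t<p$ we have $\binom{q+t}{t}\equiv1\pmod q$. Hence
$$\ell_{d-t}=\mu_{d-t}-1/q\qquad(0\le t\le\min\{d,p-1\})$$
are integers, with $\ell_d=0$ and $\ell_{d-1}=1$. They satisfy b), because $(q+t)\ell_{d-t+1}=t\ell_{d-t}-1$ by (1). If $p>d$, we are done.

Otherwise put $\ell_{d-p}=(q/p+1)\ell_{d-p+1}$. This integer satisfies b) with equality, and $\mu_{d-p}-\ell_{d-p}=(q/p+1)/q>1/d$. Lemma 2 supplies the remaining bounds. $\square$

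**LEMMA 4.** *The smallest $q$ for which there are admissible bounds with $u_{d-1}\le1$ is*
$$\begin{cases}m&\text{if }\gcd(m,d!)=1,\\ m+2&\text{if $m$ is even and }\gcd(m+1,d!)>1,\\ m+1&\text{otherwise.}\end{cases}\tag{2}$$

PROOF. We need $u_{d-1}=1$ and $q\ge m$. The case $q=m$ is as in Lemma 3.

For $q=m+1$, the conditions on $u_{d-2}$ are $(q-1)/2=\mu_{d-2}\le u_{d-2}\le q/2$. If $q$ is even, the second part of Lemma 2 applies. If $q$ is odd, then $u_{d-2}=\mu_{d-2}$, and the numbers
$$\mu_{d-t}=\frac{(q-1)\prod_{k=1}^{t-2}(q+k)}{t!}\qquad(2\le t\le d)$$
have to be integers. As before, this happens exactly when $\gcd(q,d!)=1$.

Finally, if $m$ is even and $q=m+2$, take $u_{d-2}=m/2$. Then $u_{d-2}-\mu_{d-2}=m/(2m+4)\ge1/4$, and Lemma 2 applies. $\square$

## 4. CONSTRUCTING LAYERINGS

Our aim is the converse of Lemma 1. From now on $d$ is fixed and $n\to\infty$. All error terms are uniform over the sets and indices involved. In each lemma, the error terms of the conclusion depend only on the constants and error terms of the hypothesis.

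We use two tail estimates. By Hoeffding's inequalities [9], a sum of $O(n)$ bounded terms is within $n^{2/3}$ of its mean with probability $1-e^{-\Omega(n^{1/3})}$, provided that the terms are independent or come from independent samples without replacement. We call this *concentration*. We apply it to polynomially many sums at a time, and then fix a good outcome.

Secondly, suppose that $X_1,X_2,\dots\in[0,R]$ have conditional expectations, given the past, bounded by constants whose sum is at most $\Lambda$. Then $\mathbb E\exp(\sum X_k/R)\le\exp((e-1)\Lambda/R)$, and so
$$\Pr\Big[\sum X_k\ge3\Lambda\Big]\le e^{-\Lambda/R}.\tag{3}$$

### 4.1 Two theorems on designs

A *$j$-function* is an integer-valued function $x$ on the $j$-subsets of $[n]$. It is a *$j$-graph* if its values are 0 and 1, and we then identify it with its support. Put $x[I]=\sum_{B\supseteq I}x(B)$, and let $\partial x$ be the $(j-1)$-function $A\mapsto x[A]$. For $|I|<j$,
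$$(\partial x)[I]=(j-|I|)\,x[I].\tag{4}$$
A $(j-1)$-function $f$ is *divisible* if $j-|I|$ divides $f[I]$ whenever $|I|<j$. By (4), every $\partial x$ is divisible.

**THEOREM 1 (Graver and Jurkat [8], Wilson [16]).** *On a ground set of at least $2j$ symbols, every divisible $(j-1)$-function equals $\partial x$ for some $j$-function $x$.*

**THEOREM 2 (Keevash [12]).** *For all $j\ge2$ and $\varepsilon>0$ there are $h$, $n_0$ and $\eta>0$ with the following property. Let $n\ge n_0$, let $\alpha,\beta\in[\varepsilon,1]$, and let $Q$ be a set with $\varepsilon n\le|Q|\le n/\varepsilon$. Let $G$ be a $j$-graph, and let $F_e$, $e\in Q$, be divisible $(j-1)$-graphs with $\sum_eF_e=\partial G$.*

*Suppose that for all $0\le k,k'\le h$, all distinct $(j-1)$-sets $A_1,\dots,A_k$, and all distinct pairs $(I_1,e_1),\dots,(I_{k'},e_{k'})$ with $|I_\nu|=j-2$ and $e_\nu\in Q$:*

- *(K1) the number of symbols $y$ with all $A_\nu+y\in G$ and all $I_\nu+y\in F_{e_\nu}$ is within $\eta n$ of $\alpha^k\beta^{k'}n$;*
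- *(K2) the number of $e\in Q$ with all $A_\nu\in F_e$ is within $\eta n$ of $\beta^k|Q|$.*

*Then $G$ has a partition into $j$-graphs $G_e$ with $\partial G_e=F_e$.*

This is a special case of the generalised partite decomposition theorem [12, Theorem 7.8], see also [13]. The host hypergraph has parts $[n]$ and $Q$. Its edges are the members of $G$ and the sets $A\cup\{e\}$ with $A\in F_e$. It is decomposed into copies of the complete $j$-uniform hypergraph $H$ with $j$ vertices in the first part and one in the second.

Conditions (K1) and (K2) express Keevash's typicality. His divisibility condition asks that the $F_e$ be divisible and that $(G[I],\sum_eF_e[I])$ be an integer multiple of $(1,j-|I|)$, which follows from (4). He allows the part sizes to differ by a factor that grows with the number of vertices of $H$. Adding isolated vertices to $H$ therefore accommodates any fixed $\varepsilon$.

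### 4.2 Adjusting degrees

Let $1\le j\le d$ and $M=d!$. For $j$-functions, write $x\sim x'$ if $x-x'=v+Mw$ for $j$-functions $v,w$ with $\partial v=0$. If $x\sim0$, then (4) shows that $M$ divides $x[I]$ for all $|I|<j$. In particular $M$ divides $\partial x$, and $x$ is divisible if $j<d$.

Let $B=\{b_1,\dots,b_j\}$ and $\{b'_1,\dots,b'_j\}$ be disjoint $j$-sets. For $S\subseteq[j]$, let $B_S$ arise from $B$ by replacing $b_\nu$ with $b'_\nu$ for all $\nu\in S$. The *octahedral relation* is
$$\partial\sum_{S\subseteq[j]}(-1)^{|S|}\mathbf 1_{B_S}=0.\tag{5}$$

**LEMMA 5.** *For every $j$-function $x$ there is a nonnegative $j$-function $z\sim x$ with $\partial z=O(n^{2/3})$.*

PROOF. Split $[n]$ into parts of size between $\sigma=\lceil n^{1/3}\rceil$ and $2\sigma$. The *type* of a $j$-set records how many of its symbols lie in each part. For each type, choose a representative of that type uniformly and independently. Let $T$ be the $j$-graph of all sets which meet the representative of their type.

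If $B\notin T$, pair its symbols with those of its representative, within the parts. All $B_S$ with $S\neq\emptyset$ then lie in $T$. By (5), $x$ is equivalent to a function supported on $T$. Reduce its values modulo $M$ to obtain $z$.

Fix a $(j-1)$-set $A$. The type of $A+y$ depends only on the part containing $y$, and different parts give different types. If the representative misses $A$, the part contributes at most $j$ to $\partial T(A)$. Otherwise it contributes at most $2\sigma$, and this has probability at most $j^2/\sigma$. By (3), we can arrange that the second case occurs for only $O(n^{1/3})$ parts, for every $A$. Hence $\partial T=O(n^{2/3})$. $\square$

A *system* is a family $Y=(Y_c)_{c\in C}$ of $j$-graphs with $|C|=O(n)$. A system $Y'$ is an *adjustment* of $Y$ if $\sum_cY'_c=\sum_cY_c$ and the two differ little, in the following sense:

- for each $(j-1)$-set $A$ and each $c$, only $o(n)$ sets $B\supset A$ have $Y'_c(B)\ne Y_c(B)$;
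- for each $B$, only $o(n)$ indices $c$ have $Y'_c(B)\ne Y_c(B)$.

A pair of distinct indices $c,c'$ is *rich* if, for some fixed $\gamma>0$, the following holds. For any $k\le2^j$ distinct $(j-1)$-sets $A_\nu$ and any choices $Z_\nu\in\{Y_c\setminus Y_{c'},\,Y_{c'}\setminus Y_c\}$, at least $\gamma n$ symbols $y$ satisfy $A_\nu+y\in Z_\nu$ for all $\nu$.

A *transfer* of $B$ from $c'$ to $c$ lowers $Y_{c'}(B)$ by one and raises $Y_c(B)$ by one. It may produce values other than 0 and 1. A list of transfers is *light* if, for each $(j-1)$-set $A$ and each $c$, only $o(n)$ of them involve $c$ and a set containing $A$.

**LEMMA 6.** *Let $Y^*$ arise from a system $Y$ by a light list of transfers between rich pairs. Then transfers between the same pairs produce an adjustment $Y'$ of $Y$ with $\partial Y'_c=\partial Y^*_c$ for all $c$.*

PROOF. Let $\delta n$ be the bound in the definition of lightness, where $\delta\to0$ and we may assume $\delta\ge n^{-1/2}$. We process the list in order. By (5), a transfer of $B$ has the same effect on $\partial$ as transfers of all $B_S$ with $S\ne\emptyset$, in the same direction for odd $|S|$ and in the opposite direction for even $|S|$. We perform these transfers instead.

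Choose $b'_1,\dots,b'_j$ one after another. The choice of $b'_\nu$ determines the sets $B_S$ with $\max S=\nu$. We require that each of them lies in the graph it is to leave and not in the graph it is to enter, and that neither entry has been changed before. We choose uniformly among the symbols that qualify.

The *load* of $(A,c)$ is the number of changed entries $Y_c(B)$ with $B\supset A$. We stop if some load exceeds $\sqrt\delta\,n$. Until then, richness leaves at least $\gamma n/2$ options for each choice.

Fix an entry $Y_c(B^*)$. A transfer of $B$ involving $c$ can change it only if $k=|B^*\setminus B|\ge1$, and then does so with conditional probability $O(n^{-k})$. By lightness, the list has $O(\delta n^k)$ such transfers. The bounds on these conditional probabilities thus sum to $O(\delta)$.

Now sum over all $B^*\supset A$, or over all $c$. By (3), with high probability every load is $O(\delta n)$, and every set is changed for $O(\delta n)$ indices. In that event the process does not stop early, and its result is an adjustment. $\square$

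**LEMMA 7.** *Let $Y$ be a system of $j$-graphs.*

1. *Suppose that all pairs are rich. Let $f_c$ be divisible $(j-1)$-functions with $\sum_cf_c=\sum_c\partial Y_c$ and $f_c-\partial Y_c=o(n)$. Then some adjustment $Y'$ has $\partial Y'_c=f_c$ for all $c$.*
2. *Suppose that $j<d$ and that $C$ is partitioned into bundles. Assume that pairs within a bundle are rich and that the sum of the graphs in each bundle is divisible. Then some adjustment preserves these sums and makes every graph divisible.*

PROOF. For the first part, let $C=[g]$ and use Theorem 1 to write $f_c-\partial Y_c=\partial x_c$. For $c<g$, take $z_c\sim x_1+\dots+x_c$ from Lemma 5, and put $z_0=z_g=0$. List $z_c(B)$ transfers of $B$ from $c+1$ to $c$. This list is light. The error that remains is
$$f_c-\partial(Y_c+z_c-z_{c-1})=Mw_c,$$
where the $w_c$ are integer-valued, $w_c=o(n)$ and $\sum_cw_c=0$.

For each $A$, pair the positive units of the vector $(w_c(A))_c$ with its negative units. For each pair, choose a $2j$-set $W\supset A$ uniformly and independently. Theorem 1 gives a $j$-function on $W$, with values bounded in terms of $d$, whose image under $\partial$ is $M\mathbf 1_A$. List the transfers which add this function at the index of the positive unit and subtract it at the index of the negative unit. This removes the error.

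To check lightness, fix $(A',c)$. There are $O(n^k)$ sets $A$ with $|A'\setminus A|=k$. Each has $o(n)$ pairs involving $c$, and for each pair $\Pr[A'\subseteq W]=O(n^{-k})$. The expected number of new transfers that count for $(A',c)$ is therefore $o(n)$. By (3) the list is light with high probability, and Lemma 6 applies.

For the second part, number a bundle $1,\dots,g$, take $z_c\sim-(Y_1+\dots+Y_c)$ for $c<g$, and list transfers from $c+1$ to $c$ as above. Do this for all bundles. Lemma 6 gives an adjustment with $Y'_c\sim0$ for $c<g$, so these graphs are divisible. The last graph of a bundle is divisible because the sum is. $\square$

### 4.3 The construction

Consider a sequence of admissible bounds with $n\to\infty$ and $2\le q\le Kn$, where $K$ is fixed. By passing to a subsequence, assume that $q/n$ and all the quantities
$$\mu_j-\ell_j,\quad u_j-\mu_j,\quad n(\mu_j-\ell_j),\quad n(u_j-\mu_j),\quad \operatorname{dist}(\mu_j,\mathbb Z)$$
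converge in $[0,\infty]$. Theorem 2 will be used with values of $\varepsilon$ that depend only on $d$, $K$ and these limits. Fix a constant $h\ge2^d$ which is large enough for all these uses.

We construct *tables* $D_0,\dots,D_d$. The table $D_i$ consists of $i$-functions $D_{i,c}$, $c\in[q]$, which will become the degrees in the layers. With $\Delta_{i,c}=D_{i,c}-\mu_i$, we require the following.

i) $\sum_cD_{i,c}=q\mu_i$.

ii) $\ell_i\le D_{i,c}\le u_i$ and $|\Delta_{i,c}|\le2$.

iii) If $i\ge1$, then $\partial D_{i,c}=(d-i+1)D_{i-1,c}$.

iv) If $i\ge1$ and $q=\Theta(n)$, then for $1\le k\le h$,
$$\sum_y\prod_{\nu=1}^k\Delta_{i,c_\nu}(I_\nu+y)=o(n),\qquad \sum_c\prod_{\nu=1}^k\Delta_{i,c}(A_\nu)=o(n).$$
Here the $(I_\nu,c_\nu)$ are distinct pairs with $|I_\nu|=i-1$, the symbol $y$ avoids all $I_\nu$, and the $A_\nu$ are distinct $i$-sets.

For $D_0$, take numbers $\lfloor\mu_0\rfloor$ and $\lceil\mu_0\rceil$ with the correct sum. Suppose that $D_0,\dots,D_i$ have been constructed, where $i<d$, and put $j=i+1$. For $|I|=k\le i$, conditions iii) and (4) give
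$$(d-i)D_{i,c}[I]=(d-i)\binom{d-k}{i-k}D_{k,c}(I)=(j-k)\binom{d-k}{j-k}D_{k,c}(I).$$
Thus $(d-i)D_{i,c}$ is divisible. The next step depends on whether $\mu_j$ is close to one of its bounds.

**LEMMA 8.** *If $\mu_j-\ell_j$ and $u_j-\mu_j$ are bounded away from zero, then a table $D_j$ exists for large $n$.*

PROOF. If $\operatorname{dist}(\mu_j,\mathbb Z)$ is bounded away from zero, put $a=\lfloor\mu_j\rfloor$ and $s'=0$. Otherwise let $a+1$ be the integer nearest to $\mu_j$ and put $s'=\lfloor q/2\rfloor$; in this case $\ell_j\le a$ and $a+2\le u_j$. In both cases $s=q(\mu_j-a)-s'$ is an integer, and $s/q$ is bounded away from 0 and 1.

Put each $j$-set into a uniformly random $s$ of the graphs $Y_1,\dots,Y_q$ and into a uniformly random $s'$ of the graphs $Z_1,\dots,Z_q$, all choices being independent. By concentration, all pairs of $Y$ are rich, and the divisible functions
$$f_c=(d-i)D_{i,c}-\partial(a+Z_c)$$
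satisfy $f_c=(n-i)s/q+o(n)=\partial Y_c+o(n)$. By i) and (1), their sum is $(n-i)s$. The first part of Lemma 7 gives an adjustment $Y'$ with $\partial Y'_c=f_c$. Then $D_{j,c}=a+Y'_c+Z_c$ satisfies i) to iii).

An adjustment changes the sums in iv) by $o(n)$, so we may verify iv) with $Y$ in place of $Y'$. In the first sum, the terms for different $y$ are independent. Each has mean $O(1/q)$, since its factors have mean zero and their joint law is within $O(1/q)$ of independence in total variation. In the second sum, condition on the choices for $A_1,\dots,A_{k-1}$. What remains is a sum of two centred samples without replacement. Concentration applies to both sums. $\square$

**LEMMA 9.** *If $\mu_j-\ell_j\to0$ or $u_j-\mu_j\to0$, then a table $D_j$ exists for large $n$.*

PROOF. Negating all tables, averages and bounds exchanges the two cases, so assume the first. Put
$$s=q(\mu_j-\ell_j),\qquad \varphi=\frac{s(n-i)}q,\qquad f_c=(d-i)D_{i,c}-(n-i)\ell_j=\varphi+(d-i)\Delta_{i,c}.$$
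Then $s$ is an integer with $s=o(q)$, and $\varphi=o(n)$. The $f_c$ are divisible and sum to $s(n-i)$. By ii) and the counting condition b), they are nonnegative.

It suffices to find $j$-graphs $E_c$ with
$$\sum_cE_c=s,\qquad \partial E_c=f_c.\tag{6}$$
Indeed, $D_{j,c}=\ell_j+E_c$ then satisfies i) to iii), since $s\ge1$ implies $u_j\ge\ell_j+1$. It satisfies iv) because $|\Delta_{j,c}|\le1$ and both $\sum_y|\Delta_{j,c}(A+y)|$ and $\sum_c|\Delta_{j,c}(B)|$ are $o(n)$.

If $s=0$, all $f_c$ vanish and we take $E_c=\emptyset$. If $j=1$, each $f_c$ is a single number, at most $n$. In that case write each index $c$ down $f_c$ times in a row, and deal the resulting $sn$ entries cyclically to the $n$ symbols. This gives (6).

So let $s\ge1$ and $j\ge2$. Then $\varphi\ge1/(2K)$, and either $\varphi\to\infty$ or $\varphi$ is bounded. In the bounded case $q=\Theta(n)$, so iv) is available for $D_i$. We proceed in four steps.

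*Step 1: grouping the layers.* Partition $[q]$ at random into $2s$ *groups* whose sizes differ by at most one. Since $\sum_c\Delta_{i,c}=0$, concentration gives, for every group $P$,
$$\sum_{c\in P}f_c=|P|\varphi+o(n)=n/2+o(n).\tag{7}$$
If $\varphi$ is bounded, concentration also shows that the second estimate in iv) holds for $\Delta_i$ with $c$ restricted to $P$.

*Step 2: splitting the $f_c$ into divisible graphs.* Let $L=2\lceil\varphi+2d\rceil$ and $\beta=\varphi/L$. Then $f_c\le L/2$, the number $\beta$ is bounded away from zero, and $|P|L=\Theta(n)$. Independently for each $i$-set $A$ and each $c$, put $A$ into a uniformly random $f_c(A)$ of the graphs $F_{c,1},\dots,F_{c,L}$.

We divide the indices $(c,t)$ into *classes*. If $\varphi\to\infty$, each group $P$ gives one class $P\times[L]$. If $\varphi$ is bounded, it gives the $L$ classes $P\times\{t\}$; this separates graphs with the same $c$, which are then noticeably correlated. Every class $Q$ has size $\Theta(n)$.

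We claim that for $k\le h$, distinct pairs $(I_\nu,e_\nu)$ with $|I_\nu|=i-1$ and $e_\nu\in Q$, and distinct $i$-sets $A_\nu$,
$$\begin{aligned}|\{y: I_\nu+y\in F_{e_\nu}\text{ for all }\nu\}|&=\beta^kn+o(n),\\ |\{e\in Q:A_\nu\in F_e\text{ for all }\nu\}|&=\beta^k|Q|+o(n).\end{aligned}\tag{8}$$
If $\varphi$ is bounded, the events within each count are independent, and $\Pr[A\in F_{c,t}]=\beta+(d-i)\Delta_{i,c}(A)/L$. Expanding the products and using iv) and Step 1 gives the stated means. Concentration then gives (8).

If $\varphi\to\infty$, then $L\to\infty$ and $f_c/L=\beta+o(1)$. Hence any $k$ distinct events of the form $A\in F_e$ hold together with probability $\beta^k+o(1)$. The first count is a sum of independent terms. For the second, expose the choices for $A_1,\dots,A_k$ in turn and apply concentration each time. This proves (8).

Next, for $t\ne t'$, the probability that $A\in F_{c,t}\setminus F_{c,t'}$ is
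$$\frac{f_c(A)\,(L-f_c(A))}{L(L-1)}\ge\frac{f_c(A)}{2L}.$$
By the same computation, each count in the definition of richness has mean at least $(\beta/2)^kn-o(n)$. So, by concentration, all pairs within a bundle $\{c\}\times[L]$ are rich. The graphs of this bundle sum to $f_c$.

We apply the second part of Lemma 7 to the system indexed by $P\times[L]$, for each $P$. Afterwards every $F_{c,t}$ is divisible, while $\sum_tF_{c,t}=f_c$ and (8) still hold.

*Step 3: distributing the $j$-sets.* Assign each $j$-set to a uniformly random $s$ of the $2s$ groups. By concentration, all pairs of the resulting system are rich, and its $i$-sets have degrees $n/2+o(n)$. By (7) and the first part of Lemma 7, it has an adjustment $(G_P)$ with
$$\sum_PG_P=s,\qquad \partial G_P=\sum_{c\in P}f_c.$$
Let $U$ be $[n]$ or any of the polynomially many sets of symbols counted in (8). For $k\le h$ and distinct $i$-sets $A_\nu$, we can also ensure that
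$$|\{y\in U:A_\nu+y\in G_P\text{ for all }\nu\}|=\alpha^k|U|+o(n)\tag{9}$$
with $\alpha=1/2$. This holds by concentration before the adjustment, and hence after it.

If $\varphi\to\infty$, put $G_Q=G_P$ for the class $Q=P\times[L]$.

If $\varphi$ is bounded, distribute the members of $G_P$ uniformly and independently among the $L$ classes of $P$. By (9) and concentration, all pairs of this system are rich, and each of its graphs satisfies (9) with $\alpha=1/(2L)$. For these classes $Q$, the divisible functions $\sum_{e\in Q}F_e$ equal $n/(2L)+o(n)$ by (7) and (8), and they sum to $\partial G_P$. The first part of Lemma 7 therefore yields a partition of $G_P$ into graphs $G_Q$ with exactly these degrees.

In both cases, $\partial G_Q=\sum_{e\in Q}F_e$, and $G_Q$ satisfies (9) with $\alpha$ bounded away from zero.

*Step 4: decomposing.* By (8) and (9), Theorem 2 applies to every class $Q$. It partitions $G_Q$ into graphs $G_{c,t}$ with $\partial G_{c,t}=F_{c,t}$. Put $E_c=\sum_tG_{c,t}$. For $c\in P$, the summands are disjoint subgraphs of $G_P$, so $E_c$ is a $j$-graph. Finally $\partial E_c=f_c$ and $\sum_cE_c=\sum_PG_P=s$, which is (6). $\square$

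The two lemmas together give the main result.

**THEOREM 3.** *For all $d\ge1$ and $K\ge1$ there is an $n_0$ such that the following holds for $n\ge n_0$ and $2\le q\le Kn$. For any admissible bounds there is a layering with $q$ layers in which every $i$-set $I$, $0\le i\le d$, satisfies*
$$\ell_i\le\deg_c(I)\le u_i\qquad\text{and}\qquad|\deg_c(I)-\mu_i|\le2$$
*in every layer $c$.*

PROOF. Otherwise there is a sequence of counterexamples with $n\to\infty$. Pass to a subsequence as above. For its large members, Lemmas 8 and 9 produce tables $D_0,\dots,D_d$. Since $\ell_d=0$, $u_d=1$ and $q\mu_d=1$, the $D_{d,c}$ are the indicator functions of the layers of a layering. By iii) and (1), downward induction gives $\deg_c(I)=D_{i,c}(I)$ for all $i$-sets $I$. By ii), this layering has the required degrees, a contradiction. $\square$

Together with Lemma 1, this answers the question of the introduction in the stated range: prescribed bounds can be met exactly when they can be tightened to admissible ones.

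Unused blocks can be added to any covering, so $q$ disjoint $(n,d,d-1)$-coverings exist exactly when some layering has all $(d-1)$-degrees at least 1. Lemma 3 with $d=r+1$ now gives the disjoint covering number.

**THEOREM 4.** *For every $r\ge1$ and all sufficiently large $n$, the number $DC(n,r+1,r)$ equals $n-r$ if $\gcd(n-r,(r+1)!)=1$, and $n-r-1$ otherwise.*

In the Johnson graph $J(n,d)$, two $d$-sets are adjacent if they share $d-1$ symbols. Its proper colourings are the layerings with all $(d-1)$-degrees at most 1, so Lemma 4 applies.

**THEOREM 5.** *For every $d\ge2$ and all sufficiently large $n$, the chromatic number of $J(n,d)$ is given by (2) with $m=n-d+1$. In particular, it is at most $n-d+3$.*

## 5. FINAL REMARKS

Our proof gives no explicit value of $n_0$, and some threshold is necessary. Fix $n-r=m\ge3$ and let $n$ grow. After taking complements, two disjoint coverings would give a 2-colouring of the $(m-1)$-sets without a monochromatic $m$-set. Ramsey's theorem rules this out, so eventually $DC(n,r+1,r)=1<m-1$. It would be interesting to know whether Theorem 4 holds once $n$ exceeds a polynomial in $r$. The diameter construction in [2] works with $n$ of order $r^2$.

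A second question concerns layerings with more than linearly many layers. These govern the number of disjoint $(n,k,r)$-coverings for $k\ge r+2$, which Theorem 3 does not determine.
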